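# Fair Committee Selection from Rankings: Optimal Distortion with Near-Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Committee selection is often modeled as a clustering problem, in which $k$ representatives are chosen so that every agent is close to one of them and every demographic group receives its quota. In the *ordinal* version, agents report only rankings and each numerical distance costs a query. For the maximum-distance objective, distortion $3$ was known with $2k^2$ queries and distortion $5$ with $O(k\log^2 k)$ queries. Whether distortion $3$ is possible with a near-linear number of queries was left open.

We answer this question affirmatively. For $t$ disjoint groups, we give a Las Vegas algorithm that always has distortion $3$, runs in expected polynomial time, and makes $O(k\log^2k\log t)$ queries in expectation. For intersecting groups, and in fact for arbitrary constraints, we give a deterministic algorithm with distortion $2$ that makes $O(k\log n)$ queries on $n$ points and runs in time $n^{O(k)}$. Both algorithms work in the more general supplier setting, where both factors are tight: distortion below $3$ requires a number of queries that grows with $n$, and distortion below $2$ requires $\Omega(n)$ queries.

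**Keywords:** Algorithmic Fairness · Fair Clustering · Metric Distortion

## 1 Introduction

Consider a professional society that elects a council of $k$ members. Everyone should have a council member with similar views, and each region is guaranteed some seats. If the distances between members were known, this would be the *fair $k$-center problem* [8]. If only some people can be elected, it becomes the *fair $k$-supplier problem* [1]. In practice, members can rank one another far more easily than they can report distances. We therefore seek algorithms that read the rankings, query few distances, and have low *distortion*, the worst-case ratio between their cost and the optimal cost.

Burkhardt et al. [3] studied this model without quotas. They obtained distortion $2$ with $k(k-1)/2$ queries and distortion $4$ with $2k$ queries, and they showed that bounded distortion needs $\Omega(k)$ queries.

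Gadekar, Gionis, Thejaswi and Tu [2] added quotas on disjoint groups. They obtained distortion $3$ with $2k^2$ queries and asked whether this guarantee is possible with a number of queries near-linear in $k$. They reached $O(k\log^2k)$ queries at the price of distortion $5$. They also noted that their route to distortion $3$ needs a cheaper distortion-$2$ algorithm for $k$-center, which they left open as well [2, Sections 1.1 and 4].

**Our contributions.** We resolve both questions and also go below distortion $3$. Table 1 summarizes the results.

- For disjoint groups, we achieve distortion $3$ with $O(k\log^2k\log t)$ expected queries, independently of $n$. For $k$-center without quotas, the same algorithm has distortion $2$.
- For intersecting groups, we achieve distortion $2$ deterministically with $O(k\log n)$ queries. This improves the known factor even for disjoint groups.
- For disjoint groups, we achieve distortion $3+\epsilon$ deterministically with $O(k\log t\log(1/\epsilon))$ queries.
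- We prove lower bounds in the supplier setting. They match the first bound up to a factor $O(\log^2k)$, the second when $n\ge k^2$, and the third for fixed $\epsilon$.

*Table 1: Numbers of queries. The known results concern fair $k$-center with disjoint groups. Lower bounds marked † use facilities that are not clients.*

| Distortion | Known results [2] | Our algorithms | Our lower bounds |
|---|---|---|---|
| below $2$ | – | – | $\Omega(n)$ |
| in $[2,3)$ | – | $O(k\log n)$ (Theorem 2) | $\Omega(k\log(n/k))$ † |
| $3$ | $2k^2$ | $O(k\log^2k\log t)$, expected (Theorem 1) | $\Omega(k\log t)$ † |
| fixed, above $3$ | $O(k\log^2k)$ for distortion $5$ | $O(k\log t)$ (Theorem 3) | $\Omega(k\log t)$ † |

**Our techniques.** We start from the idea of Gadekar, Gionis and Thejaswi [1]. They first choose a *good client set*, which is within $2\,\mathrm{OPT}$ of every client, and only afterwards choose facilities, by matching these clients to groups. Their client set is a prefix of the farthest-first traversal. The traversal is expensive in our model, because each insertion can change the radius of every cluster.

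For disjoint groups, we insert a batch of clients speculatively, inspecting only a few random clusters per insertion. The matching step then serves as a test of which insertions may be kept. If the batch fails, we obtain a threshold that half of the clusters already meet, and we recurse on the others.

For intersecting groups, we use the good client set as a yardstick. A client who prefers some committee member to her nearest good client is served within $2\,\mathrm{OPT}$, and the rankings show this without a query. The remaining clients are handled by one binary search per good client.

**Roadmap.** Section 2 defines the problem and Section 3 presents the algorithms. Section 4 discusses related work and Section 5 concludes. Appendix A contains the full analysis of the first algorithm, and Appendix B proves the lower bounds.

## 2 Problem definition

**Definition 1 (The ordinal fair $k$-supplier problem).** An instance has a hidden metric $d$ on a set $U=C\cup F$ of $n$ points, where $C$ is the set of clients and $F$ is the set of facilities. We are given groups $G_1,\dots,G_t$ with union $F$, requirements $\alpha_1,\dots,\alpha_t$, and an integer $k\ge1$. Each client $c$ supplies a ranking of $U$ by nondecreasing distance from $c$, with $c$ first and other ties broken arbitrarily. A query returns $d(c,x)$ for one $c\in C$ and $x\in U$.

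A nonempty set $S\subseteq F$ is *feasible* if $|S|\le k$ and $|S\cap G_i|\ge\alpha_i$ for all $i$. Its cost is $\mathrm{cost}(S)=\max_{c\in C}d(c,S)$. We assume that a feasible set exists and write $\mathrm{OPT}$ for the minimum cost. An algorithm has *distortion* $\beta$ if its output is always feasible and has cost at most $\beta\cdot\mathrm{OPT}$.

The case $C=F=U$ with disjoint groups is the ordinal fair $k$-center problem of [2]. That paper requires $|S|=k$, which we can meet by padding. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$.

**Remark 1 (Slots).** For disjoint groups, merge the groups with requirement zero, so that $t\le k+1$. Create $\alpha_i$ *slots* of *type* $G_i$ for each $i$, and $k-\sum_i\alpha_i$ slots of type $F$. The members of a feasible set can be placed in distinct slots whose types contain them. Conversely, if some slots each receive a facility of their type, then adding facilities to the deficient groups yields a feasible set.

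We call the members of a nonempty set $T\subseteq C$ *anchors*. The set $T$ is *$\theta$-separated* if its pairwise distances are at least $\theta$. It is *$\rho$-covering* if $d(c,T)\le\rho$ for all $c\in C$. The following observation underlies the algorithm of [1].

**Fact 1.** *If the pairwise distances in $T$ exceed $2\,\mathrm{OPT}$, then $|T|\le k$. For disjoint groups, the anchors can moreover be matched to distinct slots so that each is within $\mathrm{OPT}$ of a facility of its slot's type.*

Indeed, no two such anchors are served by the same optimal facility.

The *cell* of $a\in T$ consists of the clients whose favorite anchor is $a$. Let $\mathrm{far}(a,T)$ be the member of the cell that $a$ ranks last, and let the *radius* $\mathrm{rad}(a,T)$ be its distance from $a$. As observed in [3], a radius costs one query. We have $d(\mathrm{far}(a,T),T)=\mathrm{rad}(a,T)$. Cells shrink when $T$ grows, so radii never increase.

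## 3 Low-distortion algorithms

We treat disjoint groups first, then intersecting groups, and finally give a deterministic variant for disjoint groups.

**Theorem 1.** *For disjoint groups, there is a Las Vegas algorithm with distortion $3$ that makes $O(k\log^2k\log t)$ queries in expectation and runs in expected polynomial time. Furthermore, distortion below $3$ requires $\Omega(k\log(n/k))$ queries on instances with $k$ disjoint groups, for $k$ a multiple of $5$.*

**Algorithm overview and comparison with previous work.** The distortion-$3$ algorithm of [2] queries every radius after every insertion, and then queries the distance from every anchor to every group. Both steps are quadratic. Their distortion-$5$ algorithm saves queries by inserting points that are only half as far as the farthest one.

We avoid this loss by maintaining two numbers, initially $L=0$ and $H=\infty$, with the following invariant:

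$$L\le2\,\mathrm{OPT},\quad\text{and if }H<\infty\text{, we store a feasible solution of cost at most }\tfrac32H.\tag{1}$$

Whenever $L\ge H$, the whole algorithm *halts* and outputs the stored solution, whose cost is then at most $3\,\mathrm{OPT}$. Meanwhile, we grow an $H$-separated set of anchors. If it reaches size $k+1$, then $H\le2\,\mathrm{OPT}$ by Fact 1, and the stored solution is again good enough. We use three tools.

*Brackets.* Let $s\le t+1$ be the number of slot types. For a client $a$, list twice its distances to the types as $x_{a,1}\le\dots\le x_{a,s}$. The order is known from the ranking of $a$, and each entry costs one query.

We keep indices $p_a<q_a$, initially $0$ and $s+1$. The entries up to position $p_a$ are at most $L$, and those from position $q_a$ on are at least $H$. Let $m_a=\lfloor(p_a+q_a)/2\rfloor$, and call the first $m_a$ entries *permitted*. If $q_a-p_a\ge2$, then $x_{a,m_a}$ is the *probe* of $a$, and we query it when it is first needed. To *lower* the bracket is to set $q_a\gets m_a$, and to *raise* it is to set $p_a\gets m_a$. Brackets persist throughout the execution.

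For a set $T$, let $x^+$ be the maximum of $L$ and the probes of its anchors. Let $x^-$ be the minimum of $H$ and these probes. For the anchors of $T$,

$$\text{permitted entries are at most }x^+,\quad\text{and all other entries are at least }x^-.\tag{2}$$

*The procedure* $\mathrm{Compare}(T,\theta,\rho)$ receives a $\theta$-separated, $\rho$-covering set and repeats the following step.

- If $T$ can be matched to distinct slots of permitted types, let $x=\max\{\rho,x^+\}$. Give each anchor its favorite facility of the matched type, and extend this to a feasible set. If $x<H$, store the set and put $H\gets x$. Return if $x=\max\{\rho,L\}$. Otherwise, lower a bracket whose probe is $x$.
- If there is no such matching, let $x=\min\{\theta,x^-\}$ and put $L\gets\max\{L,x\}$. Return if $x=\min\{\theta,H\}$. Otherwise, raise a bracket whose probe is $x$.

*The procedure* $\mathrm{Fill}(T,A,\theta,r)$ works on copies of $T$ and of a list $A\subseteq T$. While $A$ is nonempty, it takes some $a\in A$ and queries $\mathrm{rad}(a,T)$. If the radius is at most $\theta$, it removes $a$ from $A$. Otherwise, it inserts $\mathrm{far}(a,T)$ into both $T$ and $A$. It stops with an *overflow* as soon as it has made $r$ insertions. In either case it returns its copy of $T$.

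Algorithm 1 combines these tools. It receives an $H$-separated set $T$ in which all anchors outside the *active* set $A$ have radius at most $\varphi$. It either adds $r$ anchors or makes the set $\varphi$-covering.

> **Algorithm 1:** $\mathrm{Grow}(T,A,\varphi,r)$
>
> 1. If $r=0$ or $A=\emptyset$, return $T$.
> 2. If $|A|<4(r-1)$, let $T'\gets\mathrm{Grow}(T,A,\varphi,\lceil r/2\rceil)$. Return $T'$ if $|T'|<|T|+\lceil r/2\rceil$, and otherwise return $\mathrm{Grow}(T',A\cup(T'\setminus T),\varphi,\lfloor r/2\rfloor)$.
> 3. Let $T_0=T$. For $j=1,\dots,r$, draw $\lceil\log_2 2r\rceil$ anchors from $A$ uniformly and independently, and query their radii with respect to $T_{j-1}$. Let $a$ have the largest of these radii, $D_j$. Put $T_j\gets T_{j-1}\cup\{\mathrm{far}(a,T_{j-1})\}$.
> 4. Let $v_1<\dots<v_q$ be the distinct numbers $\max\{D_j,\varphi\}$. Regard index $0$ as rejected and index $q+1$ as accepted. By binary search, find a rejected index $i$ such that $i+1$ is accepted. A value $v$ is tested by the first applicable rule:
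>    - If $v=\varphi$, reject.
>    - If $v\ge H$, accept.
>    - Otherwise, let $R_v\gets\mathrm{Fill}(T,A,v,r)$. On overflow, reject. If there is no overflow, run $\mathrm{Compare}(R_v,v,v)$ and accept exactly when $H\le v$.
> 5. If $i=0$, return $T_r$. Otherwise, let $\theta=v_i$ and let $j$ be the first index with $D_j\le\theta$. Query the radii in $A$ to find $A'=\{a\in A:\mathrm{rad}(a,T_{j-1})>\theta\}$. If $|A'|>|A|/2$, go back to Line 3.
> 6. Let $T'\gets\mathrm{Grow}(T_{j-1},A'\cup(T_{j-1}\setminus T),\theta,r-j+1)$. If $|T'|=|T|+r$ or $\theta=\varphi$, return $T'$.
> 7. Run $\mathrm{Compare}(T',H,\theta)$ and return $R_\theta$.

The binary search keeps a rejected lower end and an accepted upper end, so the test need not be monotone.

The main algorithm picks any client $c$ and computes $T\gets\mathrm{Grow}(\{c\},\{c\},0,k)$. If $|T|\le k$, it runs $\mathrm{Compare}(T,H,0)$. It outputs the stored solution.

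**Proof sketch of Theorem 1.** By Fact 1, Compare preserves (1) and ends with $L\ge\theta$ or $H\le\rho$. Speculative anchors inserted at distance at least $H$ can be kept.

The delicate case is an overflow, which leaves $\theta$ undecided. We then hold the large set $R_\theta$ in reserve and ignore the cells of radius at most $\theta$. If the recursive call finds the missing anchors, the reserve is not needed. Otherwise, the call produces a $\theta$-covering set. This brings $H$ down to $\theta$ and makes the reserve a valid answer. Appendix A gives the full proof.

**Query complexity.** Line 6 shrinks the active set by a constant factor, and Line 2 halves $r$. Hence the active sets that reach Line 3 have total size $O(k\log k)$. Sampling and binary search contribute a factor $O(\log k)$, and the brackets contribute a factor $O(\log t)$.

**Lower bound.** Appendix B hides one index in each of $k/5$ gadgets so that every solution of cost below $3\,\mathrm{OPT}$ reveals all the indices. $\square$

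**Remark 2 ($k$-center).** Suppose that $C=F$ and there are no quotas. Every set passed to Compare has at most $k$ points, so it is itself a solution. Let Compare simply store $T$ and put $H\gets\rho$ whenever $\rho<H$. The stored solution then costs at most $H$, and the same proof gives distortion $2$ with $O(k\log^2k)$ expected queries.

We now turn to intersecting groups, where we obtain a smaller distortion with more computation.

**Theorem 2.** *For intersecting groups, there is a deterministic algorithm with distortion $2$ that makes at most $2k(1+\lceil\log_2(n+1)\rceil)$ queries. The same holds for any given family of feasible sets of size at most $k$. Furthermore, distortion below $2$ requires $\Omega(n)$ queries even if $C=F$ and $k=t=1$. With intersecting groups and even $k$, any bounded distortion requires $\Omega(k\log(n/k))$ queries.*

We first show that a good client set is cheap if it may have $2k$ members.

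**Lemma 1.** *With $2k-1$ queries, we can deterministically find a set $T$ of at most $2k$ anchors, each with a label, that has the following properties. For $\tau\ge0$, let $P_\tau$ be the set of anchors whose label exceeds $\tau$.*

1. *The pairwise distances in $P_\tau$ exceed $\tau$.*
2. *If $|P_\tau|\le k$, then $T$ is $\tau$-covering and $P_\tau$ is $2\tau$-covering.*

*In particular, $T$ is $2\,\mathrm{OPT}$-covering.*

**Proof.** Every client has an *owner* in $T$, and every anchor has a *key*. Start with one anchor, which owns all clients and has label and key $\infty$. Perform $2k-1$ rounds as follows.

Take an anchor $a$ of maximum key, and let $z$ be the client that $a$ ranks last among those it owns. Query $D=d(a,z)$ and set the key of $a$ to $D$. If $D>0$, make $z$ an anchor with label and key $D$. The new anchor takes over each client $v$ such that $z$ ranks $v$ before $a$, and $v$ ranks $z$ before its current owner.

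The distance from a client to its owner never increases, and it is at most the owner's key. Hence no key increases, and neither does the maximum key.

After $z\in P_\tau$ is inserted, every client $v$ with $d(v,z)\le\tau$ is within $\tau$ of its owner. This is clear for the first anchor. Otherwise, $z$ ranks $v$ before $a$, so $v$ either moves to $z$ or prefers its current owner. A later member of $P_\tau$ is more than $\tau$ from its owner when it is inserted, and is therefore more than $\tau$ from $z$. This proves the first property.

Now let $|P_\tau|\le k$, and suppose that some key exceeds $\tau$ at the end. Then every round chose an anchor with key above $\tau$, and such anchors belong to $P_\tau$. A round with $D>\tau$ adds a member to $P_\tau$, which happens at most $k-1$ times. A round with $D\le\tau$ permanently lowers the key of a member to at most $\tau$. This also happens at most $k-1$ times, since one key stays above $\tau$. But there are $2k-1$ rounds, a contradiction.

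Consider the first moment at which all keys are at most $\tau$. Every client is then within $\tau$ of an anchor. Every anchor present either belongs to $P_\tau$ or was inserted within distance $\tau$ of a member of $P_\tau$. This proves the second property. The last assertion follows from Fact 1 with $\tau=2\,\mathrm{OPT}$. $\square$

**Proof of Theorem 2.** Let $T$ be the set from Lemma 1. For a feasible set $S$ and $a\in T$, consider the favorite member of $S$ for $a$, together with the clients in the cell of $a$ that rank $a$ strictly before every member of $S$. Let $b(a,S)$ be the one among these points that $a$ ranks last. It is determined by the rankings. Define

$$\psi(S)=\max_{a\in T}d(a,b(a,S)).$$

We claim that

$$\psi(S)\le\mathrm{cost}(S)\le\max\{2\,\mathrm{OPT},\,2\psi(S)\}.\tag{3}$$

For the first inequality, note that $d(a,S)\le\mathrm{cost}(S)$. A client $v$ that prefers $a$ to all of $S$ also satisfies $d(a,v)\le d(v,S)\le\mathrm{cost}(S)$.

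For the second, let $v$ be in the cell of $a$. If $v$ prefers $a$ to all of $S$, then $d(v,S)\le d(v,a)+d(a,S)\le2\psi(S)$. Otherwise, $d(v,S)\le d(v,a)\le2\,\mathrm{OPT}$.

By (3), a minimizer of $\psi$ has $\psi\le\mathrm{OPT}$, and hence cost at most $2\,\mathrm{OPT}$. We find one using brackets. The list of $a$ now consists of its $n$ distances, in the order of its ranking. We maintain $L\le\min_S\psi(S)$ and, once $H$ is finite, a stored solution with $\psi\le H$. Starting from $L=0$ and $H=\infty$, repeat the following until $L\ge H$.

- Suppose that for some feasible $S$, the entry of $b(a,S)$ is permitted for every $a\in T$. Then $\psi(S)\le x^+$ by (2). If $x^+<H$, store $S$ and put $H\gets x^+$. If $L<H$ still holds, then $x^+\ge H>L$ is a probe, and we lower its bracket.
- Otherwise, every feasible $S$ has $\psi(S)\ge x^-$ by (2). Put $L\gets\max\{L,x^-\}$. If $L<H$ still holds, then $x^-\le L<H$ is a probe, and we raise its bracket.

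Both steps preserve the invariants, and every iteration except the last shrinks a bracket. At termination, the stored solution minimizes $\psi$.

**Query complexity.** Each update reduces $q_a-p_a$ to at most half its value, rounded up. An anchor therefore has at most $\lceil\log_2(n+1)\rceil$ probes, which gives the stated bound. The algorithm enumerates $n^{O(k)}$ candidate sets. Polynomial time is impossible for factors below $3$ unless $\mathrm P=\mathrm{NP}$, even for $k$-supplier with known distances [6].

**Lower bounds.** These are proved in Appendix B. $\square$

**A deterministic variant for disjoint groups.** The same tools remove the randomness from Theorem 1 at an arbitrarily small loss.

**Theorem 3.** *For disjoint groups and $\epsilon\in(0,1)$, there is a deterministic polynomial-time algorithm with distortion $3+\epsilon$ that makes $O(k\log t\log(1/\epsilon))$ queries. Furthermore, if $t\ge2$ divides $k$, any bounded distortion requires $\Omega(k\log t)$ queries.*

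**Proof.** We maintain (1) and use the guarantees of Compare and Fill from Lemmas 2 and 3 in Appendix A. Apply Lemma 1, and let $\infty=\tau_0>\tau_1>\dots>\tau_q=0$ be the distinct labels together with $0$. The set $P_{\tau_i}$ equals $P_\tau$ for all $\tau\in[\tau_i,\tau_{i-1})$, so it is $\tau_{i-1}$-separated.

For $i=1,2,\dots$, put $L\gets\max\{L,\tau_{i-1}\}$ if $|P_{\tau_i}|>k$, and otherwise run $\mathrm{Compare}(P_{\tau_i},\tau_{i-1},2\tau_i)$. Stop after the first step with $L\ge\tau_{i-1}$. Then $i\ge2$, and the previous step gave $H\le2\tau_{i-1}\le2L$. If no such step occurs, then $H\le2\tau_q=0$ and the algorithm has halted.

Now repeat the following $\lceil\log_2(3/\epsilon)\rceil$ times. Let $\theta=(L+H)/2$ and $R\gets\mathrm{Fill}(\{c\},\{c\},\theta,k)$ for any client $c$. On overflow, put $L\gets\theta$, which is valid by Fact 1. Otherwise, run $\mathrm{Compare}(R,\theta,\theta)$. Each repetition at least halves $H-L$. We end with $H\le(1+\epsilon/3)L$, so the stored solution costs at most $(3+\epsilon)\mathrm{OPT}$.

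The first stage and each repetition involve $O(k)$ anchors and cost $O(k\log t)$ queries. The lower bound is proved in Appendix B. $\square$

## 4 Related work

Our work draws on fair clustering and on distortion in social choice.

Gonzalez [5] gave the farthest-first $2$-approximation for $k$-center. Hochbaum and Shmoys [6] developed the threshold method, of which Fill is an ordinal implementation, and showed that $3$ is the optimal polynomial-time factor for $k$-supplier. Kleindessner et al. [8] introduced fair $k$-center. Matching well-separated clients to admissible centers appears in the $3$-approximations of Chen et al. [9] and Jones et al. [7]. We use the formulation for suppliers from [1]. Thejaswi [14] studies the computational hardness of the center case.

Distortion was introduced by Procaccia and Rosenschein [13], and Caragiannis et al. [15] studied it for metric committee elections. Distance queries have been considered for clustering [3], for the sum of the $\ell$ largest costs [4], and for preferences on a line [16]. The closest work is [2], which first brought the method of [1] to the ordinal model. It finds the matching radius with $O(k\log^2k)$ queries through a weighted median of medians.

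Deciding comparisons with an unknown optimum by running a decision procedure is Megiddo's parametric search [10]. Our brackets are in the spirit of searching in sorted arrays [11], and the keys in Lemma 1 are lazy upper bounds in the sense of Minoux [12].

## 5 Conclusions, limitations and open problems

**Conclusions.** Distortion $3$ for fair committee selection is achievable with a near-linear number of queries that does not depend on the number of agents. With $O(k\log n)$ queries, distortion $2$ is achievable under arbitrary constraints. In the supplier setting, neither factor can be improved within its query budget.

**Limitations.** Theorem 1 bounds the number of queries only in expectation, and Theorem 2 is not a polynomial-time algorithm. Apart from the bound for distortion below $2$, our lower bounds use facilities that are not clients, so they do not apply when $C=F$. We have not evaluated the algorithms experimentally.

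**Open problems.** Can Theorem 1 be made deterministic without the loss of $\epsilon$, and can its factor $\log^2k$ be removed? When $C=F$, is distortion below $3$ possible with a number of queries that depends only on $k$?

## Appendix A. Proof of the upper bound in Theorem 1

The value $L$ never decreases and $H$ never increases. In particular, an $H$-separated set remains $H$-separated. As long as the algorithm has not halted, $L<H$.

**Lemma 2.** *Compare preserves (1) and the bracket invariant. If it returns without halting the algorithm, then $L\ge\theta$ or $H\le\rho$. If it was called with $\theta=H$, the latter holds. Over all calls, it makes $O(\log t)$ queries per distinct client passed to it.*

**Proof.** Suppose that a matching exists. By (2), each anchor is within $x/2$ of its facility. Each client is within $\rho\le x$ of an anchor, so the solution costs at most $3x/2$. After the update we have $H\le x$, which justifies lowering a bracket with probe $x$. If the procedure returns, then $H\le\max\{\rho,L\}$, and $L<H$ gives $H\le\rho$.

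Suppose that no matching exists, and assume that $2\,\mathrm{OPT}<x$. Since $x\le\theta$, Fact 1 gives a matching that uses only entries of value at most $2\,\mathrm{OPT}<x^-$. By (2), these entries are permitted, a contradiction. Thus $x\le2\,\mathrm{OPT}$. After the update we have $L\ge x$, which justifies raising a bracket with probe $x$. If the procedure returns, then $L\ge\min\{\theta,H\}$, and $L<H$ gives $L\ge\theta$. When the call had $\theta=H$, this outcome would halt the algorithm.

Every other iteration halves a bracket, up to rounding. Each client therefore has at most $\lceil\log_2(s+1)\rceil$ probes in total. $\square$

**Lemma 3.** *Suppose that $T$ is $\theta$-separated and all anchors outside $A$ have radius at most $\theta$. Then $\mathrm{Fill}(T,A,\theta,r)$ makes at most $|A|+2r$ queries and returns a $\theta$-separated superset of $T$. This set has size $|T|+r$ on overflow and is $\theta$-covering otherwise.*

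**Proof.** Each inserted point is more than $\theta$ from the current anchors. Each query either inserts a point or removes an anchor from the list. Radii never increase, so all radii are at most $\theta$ when the list is empty. $\square$

**Lemma 4.** *Suppose that $T$ is $H$-separated, $\varphi\ge0$, and all anchors outside $A$ have radius at most $\varphi$. Then every call made by $\mathrm{Grow}(T,A,\varphi,r)$ satisfies its preconditions. If Grow returns, its output is an $H$-separated superset of $T$ of size at most $|T|+r$. The output either has size exactly $|T|+r$ or is $\varphi$-covering.*

**Proof.** We use induction on $(r,|A|)$ in lexicographic order. Line 1 is immediate. In Line 2 we have $r\ge2$, so both calls have smaller $r$, and the claim follows from their guarantees.

In Line 4, Fill is called only when $\varphi<v<H$, so Lemma 3 applies. It also supplies the precondition of Compare. By Lemma 2, every accepted value satisfies $v\ge H$ and $v>\varphi$. For every rejected value, either $v=\varphi$, or $v\le L$, or Fill overflowed.

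If $i=0$, then all $D_j$ are at least $H$ and positive. The $j$th point was inserted at distance $D_j$ from $T_{j-1}$. Hence $T_r$ is $H$-separated and has size $|T|+r$.

Otherwise, $D_1,\dots,D_{j-1}$ all exceed $\theta=v_i$, so each is at least the accepted value $v_{i+1}$. Thus $T_{j-1}$ is $H$-separated and has size $|T|+j-1$. An anchor that is inactive in the call of Line 6 lies in $T\setminus A$ or in $A\setminus A'$. In both cases its radius is at most $\theta$. Since Line 2 did not apply, the new active set has size

$$|A'|+j-1\le\tfrac12|A|+r-1\le\tfrac34|A|.\tag{4}$$

The induction hypothesis therefore applies. It shows that $T'$ is $H$-separated and either has size $|T|+r$ or is $\theta$-covering. This justifies the return in Line 6.

In Line 7, the set $T'$ is $\theta$-covering and $\theta>\varphi$. Unless the algorithm halts, Lemma 2 gives $L<H\le\theta$. The rejection of $\theta$ must then have been an overflow. By Lemma 3, $R_\theta\supseteq T$ has size $|T|+r$ and is $\theta$-separated. It is now $H$-separated as well. $\square$

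**Distortion.** If the algorithm halts, (1) gives cost at most $3\,\mathrm{OPT}$. Otherwise, apply Lemma 4 to the initial call. If it returns $k+1$ anchors, Fact 1 gives $H\le2\,\mathrm{OPT}$, and (1) gives the same bound. If it returns fewer, they are $0$-covering, and the final call to Compare halts the algorithm by Lemma 2.

It remains to count queries. The *weight* of a call is $|A|$ if the call reaches Line 3, and zero otherwise.

**Lemma 5.** *In every execution, the total weight of all calls is $O(k\log k)$.*

**Proof.** Let $g(0)=g(1)=0$ and $g(r)=g(\lceil r/2\rceil)+g(\lfloor r/2\rfloor)+40r$ for $r\ge2$. The function $g$ is nondecreasing and satisfies $g(r)=O(r\log r)$. We show, by the same induction as before, that a call and its descendants have total weight at most $4|A|+g(r)$.

In Line 2, both active sets have size at most $5r$. The total is therefore at most $40r+g(\lceil r/2\rceil)+g(\lfloor r/2\rfloor)=g(r)$.

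A call that reaches Line 3 has at most one recursive child. By (4), the total is at most $|A|+4\cdot\frac34|A|+g(r)=4|A|+g(r)$. $\square$

**Expected number of queries.** Call one execution of Lines 3–5 an *attempt*. Fix a step $j$ of Line 3, and condition on everything before it. Consider the $\lceil|A|/2\rceil$ anchors of $A$ with the largest radii with respect to $T_{j-1}$. The sample misses all of them with probability at most $1/(2r)$. If it contains one of them, fewer than $|A|/2$ anchors of $A$ have radius above $D_j$.

With probability at least $1/2$, this holds for every $j$. In that event Line 5 does not restart, because the selected index has $D_j\le\theta$. Hence, conditioned on any history, a call makes at most two attempts in expectation.

We always have $|T|+r\le k+1$, and in an attempt we also have $r\le|A|/4+1$. An attempt makes $O(r\log r)$ queries for sampling, $O(\log r)$ calls to Fill, and $|A|$ queries in Line 5. It therefore makes $O(|A|\log k)$ radius queries and inserts $O(|A|\log k)$ anchors, including those later discarded.

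By Lemma 5, the expected totals of radius queries and of inserted anchors are both $O(k\log^2k)$. Every client passed to Compare is the initial client or an inserted anchor. Lemma 2 thus gives $O(k\log^2k\log t)$ expected queries in all. The remaining work consists of scanning rankings and computing bipartite matchings, so the expected running time is polynomial. $\square$

## Appendix B. Proofs of the lower bounds

Each construction is a finite family of metrics with identical rankings, groups and requirements. The bounds hold for the expected number of queries of randomized algorithms, since we can fix the random bits and average over the family.

We use the following standard counting argument. Suppose that the family has $N$ members, each query has at most $b$ possible answers, and no output is acceptable for two members. A correct decision tree then reaches $N$ distinct leaves, so its average depth is at least $\log_bN$.

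**Distortion below $3$ (Theorem 1).** Take $k/5$ gadgets. Each has facilities $g_j,e_j,f_j,e'_j,f'_j$ for $0\le j\le m$, and clients $v_\ell,y_\ell,z_\ell,v'_\ell,y'_\ell,z'_\ell$ for $1\le\ell\le m$. Each of the five facility families of a gadget is a group with requirement one. A feasible set thus contains exactly one facility from each family.

A gadget has a hidden index $i\in\{0,\dots,m\}$. Its first half has the following fixed edges of length one:

- $y_\ell g_j$, $z_\ell g_j$ and $v_\ell e_j$ for $j<\ell$;
- $y_\ell e_j$ and $z_\ell f_j$ for $j\ge\ell$.

For every $\ell\le i$, it also has these edges at $v_\ell$:

- edges of length one to every other $v_p$, to $y_p$ for $p<\ell$, and to $f_j$ for $j\le i$;
- edges of length two to $f_j$ for $j>i$.

The second half is the same construction on the primed points, with $m-i$ in place of $i$ and $g_{m-j}$ in place of $g_j$. The metric is the shortest-path distance truncated at $3$. In particular, distinct gadgets are at distance $3$.

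*Common rankings.* Let $N_1^i(x)$ and $N_2^i(x)$ be the closed balls of radius one and two around a client $x$. It suffices to show that these sets, over all $i$, form a chain under inclusion. A ranking that starts with $x$ and follows the chain is then consistent with every metric.

By symmetry, assume that $x$ is in the first half. Its balls do not depend on the variable edges of the second half, and each of $N_1^i(x)$ and $N_2^i(x)$ grows with $i$.

- For $x=z_\ell$, the ball $N_1^i$ is fixed, so $N_1^m\subseteq N_2^0$.
- For $x=y_p$, the only variable neighbors are the $v_\ell$ with $\ell>p$. They are always within distance two through $e_p$, so again $N_1^m\subseteq N_2^0$.
- For $x=v_\ell$, let $B=\{v_1,\dots,v_m\}\cup\{e_j:j<\ell\}\cup\{y_p:p<\ell\}$. From the edge lists,
$$N_1^{\ell-1}\subseteq B=N_2^0,\qquad N_2^{\ell-1}\subseteq B\cup\{f_j:j<\ell\}\subseteq N_1^\ell,\qquad N_1^m=B\cup\{f_0,\dots,f_m\}\subseteq N_2^\ell.$$

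Together with monotonicity in $i$, these inclusions give a chain in each case.

*Good solutions reveal the index.* The facilities $g_i,e_i,f_i,e'_{m-i},f'_{m-i}$ serve the gadget at cost one, so $\mathrm{OPT}=1$. Suppose that a feasible set $S$ has cost below $3$ and contains $g_j$ with $j>i$.

The only facilities within distance two of $y_{i+1}$ are the $g_p$ with $p\le i$ and the $e_p$ with $p>i$. Hence the $e$-facility of $S$ has index above $i$. The client $z_{i+1}$ forces the same for the $f$-facility. But all facilities within distance two of $v_{i+1}$ are $e$- or $f$-facilities of index at most $i$, a contradiction. Thus $j\le i$, and the second half gives $j\ge i$.

There are $(m+1)^{k/5}$ metrics, and each query has at most three answers. Since $n=(11m+5)k/5$, we need $(k/5)\log_3(m+1)=\Omega(k\log(n/k))$ queries. $\square$

**Distortion below $2$ (Theorem 2).** Let $C=F$ consist of $m=n/2$ pairs, and let $k=t=1$. Every point ranks its partner last. Partners are at distance $2$, except in one hidden pair, where they are at distance $1$. All other distances are $1$.

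A point of the hidden pair has cost $1$, and every other point has cost $2$. Until the hidden pair is queried, the answers do not depend on which unqueried pair it is. A deterministic algorithm therefore inspects the pairs in a fixed order, and it cannot stop without finding the hidden pair while two pairs remain. This takes at least $(m-1)/2$ queries on average. $\square$

For the last two constructions, fix a distortion bound $\beta\ge1$ and a positive $\delta<1/\beta$. We specify disjoint *tight sets*. Distances within a tight set are $\delta$, and all other distances are $1$. Each query has at most two answers. In both constructions $\mathrm{OPT}=\delta$, so only solutions of cost $\delta$ are acceptable.

**Intersecting groups (Theorem 2).** Let $m\ge2$ be a power of two. Take $k/2$ gadgets, each with clients $a,b$ and facilities $e_j,f_j$ for $0\le j<m$. All requirements are one. In each gadget, the $e$-facilities form a group, and so do the $f$-facilities. For each bit position $p$ and bit value $\sigma$, there is a further group

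$$\{e_j:\text{bit }p\text{ of }j\text{ is }\sigma\}\cup\{f_j:\text{bit }p\text{ of }j\text{ is not }\sigma\}.$$

A feasible set picks exactly one $e_j$ and one $f_{j'}$ per gadget, and the further groups force $j=j'$.

For a hidden index $i$, the tight sets are $\{a\}\cup\{e_j:j\le i\}$ and $\{b\}\cup\{f_j:j\ge i\}$. After itself, $a$ ranks the $e_j$ in increasing order of $j$, and $b$ ranks the $f_j$ in decreasing order. All other points follow in a fixed order. Cost $\delta$ forces $j=i$. Since $n=k(m+1)$, we need $(k/2)\log_2m=\Omega(k\log(n/k))$ queries. $\square$

**Disjoint groups (Theorem 3).** Take clients $c_1,\dots,c_k$ and facilities $f_{r,j}$ for $r\in[k]$ and $j\in[t]$. The group $G_j=\{f_{r,j}:r\in[k]\}$ has requirement $k/t$. After itself, $c_r$ ranks $f_{r,1},\dots,f_{r,t}$, followed by all other points in a fixed order.

Hide a map $\pi:[k]\to[t]$ that takes each value $k/t$ times. The tight sets are $\{c_r\}\cup\{f_{r,j}:j\le\pi(r)\}$. A solution of cost $\delta$ picks exactly one facility $f_{r,\sigma(r)}$ for each $r$, with $\sigma(r)\le\pi(r)$. The quotas give $\sum_r\sigma(r)=\sum_r\pi(r)$, and hence $\sigma=\pi$. There are at least $(t!)^{k/t}$ such maps, so we need $(k/t)\log_2(t!)=\Omega(k\log t)$ queries. $\square$
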